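# An Elementary Proof of Consistent Model and Moment Selection in Factor Copula Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Duan, Manner & Wied (2022) that a penalized J statistic consistently selects the model and the moments of a factor copula. We work under their conditions on the residuals, the parameter space, the weights, the penalty and identification. The simulated samples are generated by inversion from one fixed set of random numbers. The key observation is that the latent variables are monotone in these numbers, so counting the cells of a grid bounds the simulation error at all parameter values at once. One inequality then excludes both incorrect and insufficiently parsimonious candidates. Stochastic equicontinuity, the empirical copula process and the asymptotic theory of the estimator are not needed.

**Keywords** Factor Copula Model; Model Selection; Moment Selection; Simulated Method of Moments

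**JEL Classification** C15; C38; C52

## 1 Introduction

A factor copula describes the dependence among many variables through a few latent ones. Its likelihood is rarely available, so it is usually fitted by the Simulated Method of Moments (SMM) of Oh & Patton (2013), which matches rank statistics of the data with those of a simulated sample. The user must choose which parameters to leave free and which statistics to match.

For the Generalized Method of Moments, Andrews (1999) and Andrews & Lu (2001) made this choice by minimizing a penalized J statistic. Duan, Manner & Wied (2022), henceforth DMW, carried the method over to factor copulas. Their main theorem, Proposition 1, says that the true model and the correct moments are chosen with probability tending to one. The difficulty is that simulated rank statistics are discontinuous in the parameter and must be controlled over the whole parameter space. DMW obtain this control from the empirical process theory in Oh & Patton (2013). Mayer & Wied (2023) later developed such theory under low-level conditions.

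The contribution of this paper is a proof that does without that theory. It has three ingredients.

1. The dependence measures are Lipschitz functions of the distribution, so ranks need no asymptotic theory of their own.
2. Whatever the parameter, a threshold on a latent variable cuts the cube of random numbers along a monotone boundary. Such a boundary meets few cells of a grid, so one grid serves for all parameters.
3. Comparing the selected candidate with the true one gives a single inequality, whose two ends exclude the two kinds of selection error.

We also prove the required bound for estimated residuals. Beyond textbook probability, the proof uses only the classical $O_p(n^{-1/2})$ bound for the empirical distribution function of an i.i.d. sample.

Section 2 describes the model, and Section 3 states the bounds on the moments. Section 4 reviews the earlier argument and states the consistency results. Section 5 concludes. The proofs are in Appendix A. Appendix B, which the proofs do not use, explains how two of the hypotheses of DMW have to be read.

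## 2 Factor Copula Models

For $\theta\in\Theta\subset\mathbb R^p$, let $P_\theta$ be the law of the vector with components

$$X_i=\beta_iZ+\epsilon_i,\qquad i=1,\dots,N. \tag{1}$$

Here $Z\sim F_Z(\cdot\,;\theta)$ and $\epsilon_1,\dots,\epsilon_N\sim F_\epsilon(\cdot\,;\theta)$ are independent, and $\theta$ also determines the loadings $\beta_i$. The factor copula is the copula of $P_\theta$. Its bivariate margins are written $C_{ij}(u,v;\theta)$.

To simulate the model, draw $U_1,\dots,U_S$ independently and uniformly from $(0,1)^{N+1}$ and apply the map

$$X_i(\theta,u)=\beta_iF_Z^{-1}(u_0;\theta)+F_\epsilon^{-1}(u_i;\theta),\qquad u=(u_0,\dots,u_N). \tag{2}$$

Let $\tilde P_{S,\theta}$ be the empirical law of $X(\theta,U_1),\dots,X(\theta,U_S)$.

The same random numbers are used for every $\theta$, as is standard since McFadden (1989). DMW do not spell out their simulator, but some convention of this kind is necessary: with fresh draws at every $\theta$ the theorem is false. Appendix B.1 shows this and also covers other simulators that are continuous in $\theta$.

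## 3 Estimation

### 3.1 Dependence Measures

Let $P$ be any law on $\mathbb R^N$, with marginal distribution functions $F_i$, and abbreviate $F_i(x_i)$ to $F_i$. Spearman's rho and quantile dependence are

$$\rho^{ij}(P)=12\int F_iF_j\,dP-3,\qquad
\lambda_q^{ij}(P)=\begin{cases}P(F_i\le q,F_j\le q)/q,&0<q\le \tfrac12,\\ P(F_i>q,F_j>q)/(1-q),&\tfrac12<q<1.\end{cases} \tag{3}$$

When $P$ is an empirical law, these formulas give the sample statistics used by DMW. The moment vector $m(P)\in\mathbb R^r$ consists of $r$ fixed finite linear combinations of such measures, for example averages over the pairs $i<j$.

A *quadrant* is a set $\{x:x_i\in I,\ x_j\in I'\}$, where $i<j$ and $I,I'$ are half-lines. A half-line may be open or closed, may point in either direction, and may be $\emptyset$ or $\mathbb R$. Put

$$D(Q,P)=\sup_{R\text{ a quadrant}}|Q(R)-P(R)|.$$

**Lemma 1** *There is a constant $K_m$, depending only on the list of moments, such that $\|m(Q)-m(P)\|\le K_mD(Q,P)$ for every law $Q$ and every law $P$ with continuous margins.*

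We use the following theorem of Kiefer & Wolfowitz (1958). If $F_n$ is the empirical distribution function of $n$ i.i.d. vectors with distribution function $F$, then $\Pr(\sqrt n\sup_x|F_n(x)-F(x)|>z)\le c_1e^{-c_2z^2}$ for all $z>0$, with positive constants that depend only on the dimension. A quadrant probability is a signed sum of at most four values or limits of the distribution function. Hence the empirical law $P_n$ of an i.i.d. sample from $P$ satisfies

$$D(P_n,P)=O_p(n^{-1/2}),\quad\text{uniformly in }P. \tag{4}$$

### 3.2 Simulated Method of Moments

The data are $Y_t=\mu_t(\phi_0)+\sigma_t(\phi_0)\eta_t$ for $t=1,\dots,T$, adapted to a filtration $(\mathcal F_t)$. The vector $\mu_t$ and the diagonal matrix $\sigma_t$ are $\mathcal F_{t-1}$-measurable. The innovation $\eta_t$ is independent of $\mathcal F_{t-1}$ and has a fixed law $P_\eta$. Let $\hat P_T$ be the empirical law of the residuals $\hat\eta_t=\sigma_t(\hat\phi)^{-1}(Y_t-\mu_t(\hat\phi))$. The sample and population moment conditions are

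$$g_{T,S}(\theta)=m(\hat P_T)-m(\tilde P_{S,\theta}),\qquad g_0(\theta)=m(P_\eta)-m(P_\theta).$$

**Assumption 1** *The margins $F_i$ of $P_\eta$ are continuous. Either $\hat\eta_t=\eta_t$ for all $t$, or both of the following hold.*

*(i) Each $F_i$ has a density with $(1+|x|)f_i(x)\le L$, for some constant $L\ge1$.*

*(ii) For all $i$ and $t\le T$, $|\hat\eta_{it}-\eta_{it}|\le \xi_T\,a_t\,(1+|\eta_{it}|)$. Here $\xi_T=O_p(1)$, the variable $a_t=a_{t,T}\ge0$ is $\mathcal F_{t-1}$-measurable, and $\sum_{t\le T}a_t=O_p(\sqrt T)$.*

This follows from the regularity conditions that DMW attach to their Assumption 1, namely Assumptions 1 and 2 of Oh & Patton (2013), the second of which is taken from Rémillard (2017). Those conditions bound $f_i(x)$ and $xf_i(x)$, which gives (i). They also provide an expansion

$$\eta_{it}-\hat\eta_{it}=(\gamma_{0it}+\eta_{it}\gamma_{1it})'(\hat\phi-\phi_0)+\zeta_{it}.$$

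In it the $\gamma$'s are $\mathcal F_{t-1}$-measurable, the averages $T^{-1}\sum_tE\|\gamma_{kit}\|$ are bounded, $\sqrt T(\hat\phi-\phi_0)=O_p(1)$, and $\max_{t\le T}|\zeta_{it}|/e_t=O_p(1)$ for a summable sequence $e_t>0$. So (ii) holds with $a_t=e_t+T^{-1/2}\sum_i(\|\gamma_{0it}\|+\|\gamma_{1it}\|)$. Appendix B.2 shows that these conditions cannot be replaced by mere consistency of the sample moments.

**Assumption 2** *The set $\Theta$ is compact, every $P_\theta$ has continuous margins, and every $C_{ij}(u,v;\theta)$ is continuous in $\theta$.*

The next two lemmas bound the simulation error and the sampling error.

**Lemma 2** *For the simulator (2), $\sup_{\theta\in\Theta}D(\tilde P_{S,\theta},P_\theta)\to_p0$ as $S\to\infty$.*

**Lemma 3** *Under Assumption 1, $D(\hat P_T,P_\eta)=O_p(T^{-1/2})$.*

Lemma 2 needs neither compactness nor continuity in $\theta$. When the innovations are observed, Lemma 3 is just (4).

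From now on $n=\min(T,S)$, and limits are taken as $T,S\to\infty$ at arbitrary relative rates. Under Assumptions 1 and 2, Lemma 1 gives

$$\|g_{T,S}(\theta)-g_0(\theta)\|\le K_m\{D(\hat P_T,P_\eta)+D(\tilde P_{S,\theta},P_\theta)\}.$$

Apply Lemma 3 to the first term, and either (4) or Lemma 2 to the second. This yields

$$\|g_{T,S}(\theta)-g_0(\theta)\|=O_p(n^{-1/2})\quad\text{for each fixed }\theta, \tag{5}$$

$$\sup_{\theta\in\Theta}\|g_{T,S}(\theta)-g_0(\theta)\|\to_p0. \tag{6}$$

## 4 Consistency of Model and Moment Selection

### 4.1 Existing Approaches

DMW follow the two-stage argument of Andrews (1999) and Andrews & Lu (2001).

The first stage discards incorrect candidates. It passes from stochastic Lipschitz continuity to stochastic equicontinuity and then to uniform convergence, using lemmas of Oh & Patton (2013) and Newey & McFadden (1994). The pointwise convergence in that chain comes from weak convergence theorems for empirical copula processes, due to Fermanian, Radulović & Wegkamp (2004) and Rémillard (2017). Lemmas 1 to 3 replace this whole chain.

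The second stage compares correct candidates and requires their J statistics to be negligible relative to the penalty. The support for this in DMW is the limit law of J, which involves the derivative of $g_0$ and a rank condition. We need only an upper bound on the J statistic of one candidate, and we obtain it by evaluating the objective at one fixed parameter.

The individual tools have earlier sources.

- The selection inequality condenses the argument of Andrews and Lu.
- The sandwich in Lemma 1 is the usual one for empirical copulas; see Deheuvels (1979).
- The grid in Lemma 2 is the classical device for Glivenko–Cantelli theorems over monotone sets; see Blum (1955), DeHardt (1971) and Wright (1981).
- The exponential bound in Lemma 3 is of the kind used by Freedman (1973).

In simulation estimation, Santos (2010) used order preservation to obtain uniform laws for dynamic models. Dell'Oro, Gaetan & Opitz (2026) used inversion of common uniforms to prove consistency of a univariate minimum distance estimator. What we add is that the monotonicity of (2), together with Lemma 1, reduces the theorem of DMW to these elementary facts.

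### 4.2 The Selection Procedure and Its Consistency

A candidate is a pair $(b,c)$ in a given set $\mathcal P\subset\{0,1\}^p\times\{0,1\}^r$. The vector $b$ restricts the parameter to

$$\Theta_b=\{\theta\in\Theta:\theta_k=0\text{ whenever }b_k=0\},$$

which is taken to be nonempty. The vector $c$ selects a subvector $g^c$ of the moment conditions. Let $d(b,c)=|c|-|b|$, where $|\cdot|$ counts the ones. With weighting matrices $\hat W_T^c$ and a penalty sequence $\kappa_{T,S}$, define

$$J(b,c)=n\min_{\theta\in\Theta_b}g^c_{T,S}(\theta)'\hat W^c_Tg^c_{T,S}(\theta),\qquad MSC(b,c)=J(b,c)-d(b,c)\,\kappa_{T,S}. \tag{7}$$

The minimum is attained because the simulated rank statistics take finitely many values. Let $(\hat b,\hat c)$ be any minimizer of $MSC$ over $\mathcal P$.

**Assumption 3** *(i) For every $(b,c)\in\mathcal P$, $d(b,c)\ge1$ and $\hat W^c_T\to_pW_0^c$, a positive definite matrix.*

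*(ii) $\kappa_{T,S}\to\infty$ and $\kappa_{T,S}/n\to0$.*

Let $\mathcal{MP}_1$ be the set of *correct* candidates, those for which $g^c_{T,S}(\theta)\to_p0$ at some $\theta\in\Theta_b$. By (5), this means that $g_0^c$ has a zero in $\Theta_b$. Let $\mathcal{MP}_2$ be the set of maximizers of $d$ over $\mathcal{MP}_1$.

**Assumption 4** *The only element of $\mathcal{MP}_2$ is the pair $(b^0,c^0)$ of the true model and the correct moments.*

**Proposition 1** (Duan, Manner & Wied) *Let the model be simulated by (2), and let Assumptions 1 to 4 hold. Then $(\hat b,\hat c)=(b^0,c^0)$ with probability tending to one as $T,S\to\infty$.*

Our Assumptions 2 to 4 follow from Assumptions 2(ii)–(iv) and 4 to 6 of DMW, together with the continuity of the margins that accompanies their Assumption 1. Their Assumptions 2(i) and 3, on uniqueness of true and pseudo-true parameters, are not needed. Neither is differentiability of the copulas, and their Lipschitz condition in $\theta$ is relaxed to continuity.

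The two corollaries of DMW, which cover failures of Assumption 4, follow as well.

**Corollary 1** *Let the model be simulated by (2), let Assumptions 1 to 3 hold, and let $\mathcal{MP}_2\ne\emptyset$. Then $(\hat b,\hat c)\in\mathcal{MP}_2$ with probability tending to one.*

**Corollary 2** *Let the model be simulated by (2), let Assumptions 1 to 3 hold, and let $\mathcal{MP}_2=\emptyset$. Then, with probability tending to one, $(\hat b,\hat c)$ minimizes $Q_0(b,c)=\inf_{\theta\in\Theta_b}g_0^c(\theta)'W_0^cg_0^c(\theta)$ over $\mathcal P$.*

## 5 Conclusions

Consistent selection rests on two facts about the moments: a rate of convergence at one parameter value, and uniform convergence without a rate. For factor copulas simulated by inversion, the first reduces to the classical bound for an empirical distribution function. The second reduces to the law of large numbers on finitely many cells. Since neither involves the limit behavior of the SMM estimator, the proof also applies when the true parameter is on the boundary of $\Theta$ or is not unique.

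## A Proofs

### A.1 Proof of Lemma 1

**Proof** Let $\delta=D(Q,P)$, and let $G_i$ and $F_i$ be the margins of $Q$ and $P$. Then $|G_i-F_i|\le\delta$, and $F_i(x_i)$ is uniform under $P$. Hence, for all $u$ and $v$,

$$\begin{aligned}Q(G_i>u,G_j>v)&\le Q(F_i>u-\delta,F_j>v-\delta)\\&\le P(F_i>u-\delta,F_j>v-\delta)+\delta\\&\le P(F_i>u,F_j>v)+3\delta.\end{aligned}$$

Shifting the thresholds the other way gives the matching lower bound. The same argument applies to the events with $\le$ in place of $>$. So the two values of $\lambda_q^{ij}$ differ by at most $3\delta/\min(q,1-q)$.

Moreover, $\int F_iF_j\,dP=\int_0^1\!\int_0^1P(F_i>u,F_j>v)\,du\,dv$, and likewise for $Q$. So the two values of $\rho^{ij}$ differ by at most $36\delta$. Taking linear combinations proves the lemma. ■

### A.2 Proof of Lemma 2

**Proof** Divide each axis of $(0,1)^{N+1}$ into $k$ equal intervals, which gives a grid of cubes. Say that a set *splits* a cell if it meets the cell without containing it.

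Fix $\theta$ and a half-line $I$. The set $H=\{u:X_i(\theta,u)\in I\}$ depends only on $(u_0,u_i)$, so view it in that square. By (2), after reversing axes if necessary, $H$ contains with each of its points all points below and to the left. Thus, if $H$ meets a grid square, it contains every lower square on the same rising diagonal. It therefore splits at most one square on each of the $2k-1$ diagonals. The cubes that it splits have total volume less than $2/k$.

The preimage of a quadrant under $X(\theta,\cdot)$ is an intersection of two such sets. It can split only cubes that one of them splits. It therefore lies between two unions of cubes whose volumes differ by less than $4/k$. Consequently

$$\sup_{\theta\in\Theta}D(\tilde P_{S,\theta},P_\theta)\le\frac4k+\sum_{\text{cubes }B}\left|\frac{\#\{s:U_s\in B\}}{S}-\operatorname{vol}(B)\right|.$$

For fixed $k$, the finite sum tends to zero by the law of large numbers. Since $k$ is arbitrary, the lemma follows. ■

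### A.3 Proof of Lemma 3

**Proof** The bound (4) applies to the true innovations. It therefore suffices to show, for each $i$ and uniformly over half-lines $I$, that only $O_p(\sqrt T)$ dates $t$ have exactly one of $\eta_{it},\hat\eta_{it}$ in $I$. Since $\xi_T=O_p(1)$, it is enough to do so on the event $\xi_T\le K$, for each fixed $K$.

At such a date, the endpoint $x$ of $I$ lies between $\eta_{it}$ and $\hat\eta_{it}$. With $V_t=F_i(\eta_{it})$, we have

$$|V_t-F_i(x)|\le2LKa_t.$$

Indeed, this is trivial if $Ka_t>1/2$. Otherwise every $y$ between $\eta_{it}$ and $\hat\eta_{it}$ satisfies $1+|y|\ge(1+|\eta_{it}|)/2$. The density is then at most $2L/(1+|\eta_{it}|)$ on an interval of length at most $Ka_t(1+|\eta_{it}|)$.

Round $F_i(x)$ to a point $v\in\{1/T,2/T,\dots,1\}$. For every $I$, the number of dates in question is then at most $\max_vM_v$, where

$$M_v=\sum_{t\le T}\mathbf 1\{|V_t-v|\le h_t\},\qquad h_t=2LKa_t+1/T.$$

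We bound $M_v$ on the whole probability space. Given $\mathcal F_{t-1}$, the variable $V_t$ is uniform and $h_t$ is known, so

$$E\big[2^{\mathbf 1\{|V_t-v|\le h_t\}}\mid\mathcal F_{t-1}\big]\le1+2h_t\le e^{2h_t}.$$

Successive conditioning gives $E[2^{M_v}e^{-2\sum_th_t}]\le1$. Apply Markov's inequality at level $T^2$ to each of the $T$ values of $v$. With probability at least $1-1/T$,

$$(\ln2)\max_vM_v\le2\sum_{t\le T}h_t+2\ln T.$$

The right side is $O_p(\sqrt T)$ by Assumption 1(ii). ■

### A.4 Proof of Proposition 1 and Corollary 1

**Proof** The function $g_0$ is continuous. This follows from Assumption 2 and dominated convergence, since each $\lambda_q^{ij}(P_\theta)$ is an affine function of $C_{ij}(q,q;\theta)$ and $\rho^{ij}(P_\theta)=12\iint C_{ij}(u,v;\theta)\,du\,dv-3$. Each $\Theta_b$ is compact and $\mathcal P$ is finite. So there is a $\delta>0$ such that $\|g_0^c\|\ge2\delta$ on $\Theta_b$ for every candidate $(b,c)\notin\mathcal{MP}_1$.

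Choose $w>0$ smaller than all eigenvalues of the matrices $W_0^c$. By (6) and Assumption 3(i), with probability tending to one,

$$J(b,c)\ge0\ \text{ on }\mathcal P,\qquad J(b,c)\ge w\delta^2n\ \text{ on }\mathcal P\setminus\mathcal{MP}_1. \tag{A.1}$$

Fix $(b^0,c^0)\in\mathcal{MP}_2$ and a zero $\theta^0\in\Theta_{b^0}$ of $g_0^{c^0}$. Evaluating the objective in (7) at $\theta^0$ and using (5) bounds $J(b^0,c^0)$ above by an $O_p(1)$ variable. Hence $J(b^0,c^0)<\kappa_{T,S}$ with probability tending to one.

Write $\hat d=d(\hat b,\hat c)\le r$ and $d^0=d(b^0,c^0)\ge1$. On these events, and for large $T$ and $S$, the inequality $MSC(\hat b,\hat c)\le MSC(b^0,c^0)$ gives

$$0\le J(\hat b,\hat c)<(\hat d-d^0+1)\,\kappa_{T,S}\le r\kappa_{T,S}<w\delta^2n. \tag{A.2}$$

By (A.1), the right end of (A.2) forces $(\hat b,\hat c)\in\mathcal{MP}_1$. The left end forces $\hat d\ge d^0$, because both are integers. Thus $(\hat b,\hat c)\in\mathcal{MP}_2$, which is Corollary 1. Under Assumption 4 this set is $\{(b^0,c^0)\}$, which proves Proposition 1. ■

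### A.5 Proof of Corollary 2

**Proof** The function $g_0$ is bounded. So (6) and Assumption 3 give $MSC(b,c)/n\to_pQ_0(b,c)$ for each of the finitely many candidates. With probability tending to one, every candidate that does not minimize $Q_0$ therefore has a larger criterion than one that does. ■

## B Remarks on the Hypotheses

### B.1 The Simulator

*Fresh draws invalidate the theorem.* Let $S=T$ and let the innovations be observed. Consider the Gaussian model with common loading $\beta\in[0,1]$, simulated independently at each $\beta$. Given the data, the probability that the sample at $\beta=1/k$ has exactly the ranks of the data tends to $(T!)^{-N}>0$ as $k\to\infty$. By the second Borel–Cantelli lemma, some $\beta$ almost surely reproduces these ranks. The model then has $J=0$ whatever the true copula, and it beats any true model that has more parameters and uses the same moments.

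*Other fixed-draw simulators are covered.* The form of (2) is used only in Lemma 2. Under Assumption 2, that lemma also holds for any simulator $X(\theta,U_s)\sim P_\theta$ with i.i.d. $U_s$ that is almost surely continuous at each $\theta$.

This follows from the classical uniform law of large numbers (Newey & McFadden 1994, Lemma 2.4). It states that if $a(U,\gamma)$ is bounded and almost surely continuous at each point $\gamma$ of a compact set, then its i.i.d. averages converge to their means in probability, uniformly in $\gamma$. Apply it to $\mathbf 1\{X_i(\theta,U)\le x,\ X_j(\theta,U)\le y\}$ with $\gamma=(\theta,x,y)\in\Theta\times[-\infty,\infty]^2$. The continuity requirement holds because the margins have no atoms. Proposition 1 and both corollaries thus hold for these simulators too.

### B.2 The Residuals

The displayed sentence of Assumption 1 in DMW asks only for consistent sample moments. The regularity conditions appear in the text that follows it. Without them the theorem fails, as the following example shows.

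Let $N=2$ and $S=T$, and let $\eta_t$ have independent standard normal components. Take $\sigma_t=I$, $\mu_{it}(\phi)=(-1)^t\phi$ and $\phi_0=0$, and use the consistent estimate $\hat\phi=\tau=T^{-1/8}$. Fit the Gaussian model with common loading $\beta\in[0,1]$, using the moments $(\rho,\lambda_{1/2})$, identity weights and $\kappa_{T,S}=\ln T$. The candidates are $b=0$ and $b=1$, both with $c=(1,1)$, so $b^0=0$.

Apply (4) to even and odd dates separately. The empirical distribution function of the residuals is uniformly within $O_p(T^{-1/2})$ of $E[\Phi(x-\tau R)\Phi(y-\tau R)]$, where $R$ is a symmetric random sign and $\Phi$ is the standard normal distribution function. The first three moments of $R$ are those of a standard normal variable. By Taylor's formula, this function is therefore uniformly within $O(\tau^4)=O(T^{-1/2})$ of the distribution function of $P_\tau$.

Lemma 1 now gives $m(\hat P_T)=m(P_\tau)+O_p(T^{-1/2})$. So the sample moments are consistent, and evaluating the objective at $\beta=\tau$ shows that $J(1,c)=O_p(1)$. However,

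$$\rho(P_\tau)=\frac6\pi\arcsin\frac{\tau^2}{2(1+\tau^2)}\sim\frac3\pi T^{-1/4},$$

so $J(0,c)\ge(9/\pi^2+o_p(1))\sqrt T$. The criterion therefore selects $b=1$ instead of $b^0$ with probability tending to one.
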